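# Likelihood and relative entropy estimation with the frozen LZ78 transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LZ78 transform is universal as long as it keeps adapting, but the classifiers and generators built from it freeze the tree after training. We determine what survives freezing. First, we consider a stationary ergodic source of positive entropy and independent test samples of logarithmic length. The frozen model gives their log-likelihood to within $O(1)$ in probability if and only if the law of the source's future given its past is absolutely continuous with respect to its unconditional law. Every weak Bernoulli source has this property, however slowly it mixes. Next, we prove that the frozen model estimates relative entropy consistently for every nonperiodic hidden Markov or hidden Gibbs training source and every ergodic test source. Finally, we construct a weak Bernoulli source on which Ziv–Merhav cross-parsing is consistent but the frozen LZ78 loss per symbol diverges. The LZ78 classifier then attributes samples of this source to uniform noise. These results answer a question of Ding, Gorle, Jeong, Sagan and Weissman.

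## 1 The Frozen LZ78 Transform

Ding et al. [1] prove that placing a good zero-order sequential probability assignment (SPA) at each node of the LZ78 tree [2] produces a universal SPA. That theorem concerns a tree that grows while it is being scored. Their classifiers and generators stop the growth after training and use the tree on new data. They propose, as an open direction, showing that this scheme is a universal estimator of relative entropy.

The difficulty is that the tree records only words that begin at phrase boundaries, and the parser chooses those boundaries itself. They have vanishing density, so the ergodic theorem says nothing about them directly. A word may be common in the training data and still be missing from the tree.

### 1.1 Background

#### Notation and Definitions

The alphabet has size $A\ge2$. The training process $X$ is stationary and ergodic, with law $P$ and entropy rate $h$ in nats. The test process is $Y$. Both are indexed by $\mathbb Z$, $T$ is the shift, and $X^n=X_1\cdots X_n$. The symbol $O_P(1)$ denotes a sequence that is bounded in probability.

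| Notation | Description |
|---|---|
| $t_i$ | End of the $i$th LZ78 phrase of $X_1^\infty$ |
| $c_n$ | Number of phrases completed within $X^n$ |
| $\mathcal Z_n$ | The tree whose nodes are these phrases and the empty word |
| $N(w)$ | Number of these phrases that begin with $w$ |
| exit word | A one-symbol extension of a node that is not itself a node |
| $e_n$ | Number of exit words, equal to $(A-1)c_n+A$ |

We use the classical fact that $c_n\ln c_n/n\to h$ almost surely [2, 3].

**Definition 1.1 (Frozen SPA).** Fix $\gamma>0$. The SPA $\hat q_n$ starts at the root of $\mathcal Z_n$. At node $z$ it gives symbol $a$ the probability
$$\frac{N(za)+\gamma}{\sum_bN(zb)+A\gamma}.$$
It then moves to $za$ if that is a node, and to the root otherwise. This cuts $Y_1^\infty$ into exit words $U_1,U_2,\dots$, the *test phrases*.

The following telescoping calculation is standard; see [4, 5].

**Lemma 1.2.** If $c_n\ge1$ and $w$ is a nonempty node or an exit word, then
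$$\ln\frac1{\hat q_n(w)}=\ln\frac{c_n}{N(w)+1}+O\big(\ln(1+|w|)\big).$$
For $\gamma=1/(A-1)$, every exit word has probability exactly $1/e_n$.

*Proof.* At a nonempty node, $\sum_bN(zb)=N(z)-1$. Hence
$$\hat q_n(w)=\frac{N(w)+\gamma}{c_n+A\gamma}\prod_{j=1}^{|w|-1}\frac{N(w_1^j)+\gamma}{N(w_1^j)-1+A\gamma}.$$
The counts in the product are distinct positive integers, and each factor has logarithm $O(1/N(w_1^j))$. For $\gamma=1/(A-1)$ each factor is one. ∎

#### Cross-Parsing and Digital Trees

Ziv and Merhav [6] parse $Y^n$ greedily into words that occur anywhere in $X^n$, using a single symbol when there is no match. If there are $K^{\rm ZM}_n$ words, then $K^{\rm ZM}_n\ln n/n$ estimates the cross entropy of Markov sources. Barnfield, Grondin, Pozzoli and Raquépas extend this under decoupling conditions [7], and treat hidden Markov pairs with a modified estimator [8]. The underlying waiting-time theorem of Wyner and Ziv [9] holds for weak Bernoulli sources, but not for all ergodic ones [10]. These results allow a match to begin at any training position.

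For digital trees, Pittel [11] treats independent strings from mixing sources, and Jacquet, Szpankowski and Tang [12] analyze phrase lengths for Markov sources. The convergence theorem for trained trees in [1] uses independent training strings of a fixed length. To our knowledge, the frozen tree grown from one long dependent sample has had no general theory. See [13] for a recent survey of compression-based classification.

### 1.2 Main Theoretical Results

Let $\pi_t$ be the conditional law of $X_{t+1}^\infty$ given $X_{-\infty}^t$. Let $P_w$ be the law of the future given only that the preceding word is $w$, and put $\pi_t^k=P_{X_{t-k+1}^t}$. We write $\|\cdot\|$ for total variation distance.

**Definition 1.3 (Regular source).** The source is *regular* if $\pi_0\ll P$ almost surely.

Let $\beta(g)$ be the distance between the joint law of $(X_{-\infty}^0,X_{g+1}^\infty)$ and the product of its marginals. The source is *weak Bernoulli* if $\beta(g)\to0$. It is regular exactly when $\beta(g)<1$ for some $g$ (Appendix A.1). Regular sources are known to be the weak Bernoulli sources up to a finite period [14, 15]. They include every ergodic source with finite mutual information between past and future.

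**Theorem 1.4.** Let $h>0$, let $Y$ be an independent copy of $X$, and let $\gamma=1/(A-1)$. The following are equivalent.

1. The source is regular.
2. For every fixed $K$, $\ \ln P(U_1\cdots U_K)=-K\ln e_n+O_P(1)$.
3. For every sequence $m=O(\ln n)$, $\ \ln\hat q_n(Y^m)=\ln P(Y^m)+O_P(1)$.

Thus each test phrase of a regular source carries $\ln c_n$ nats, up to an error that is bounded in probability. By Lemma 1.2, statement 3 then holds for every other $\gamma$ with error $O_P(\ln\ln n)$.

The proof has three steps. The first shows that stopping at a prescribed probability level does not select exceptional positions.

**Lemma 1.5.** Let $Y$ have an ergodic law $P$ with $h>0$, and let $\epsilon>0$.

(a) For every $d\ge1$ there is $\eta>0$ such that, for all $x>0$ and all events $M$ with $P(M)\le\eta$,
$$\Pr\big\{\exists t\ge0:\ 1/(dx)\le P(Y^t)\le d/x,\ T^tY\in M\big\}\le\epsilon .$$

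(b) There are a set $\Omega$ of one-sided sequences with $P(\Omega)\ge1-\epsilon$ and a constant $C$ with the following property. For every $x>0$, at most $Cx$ prefixes of members of $\Omega$ have probability at least $1/x$.

The second step transfers this to phrase boundaries. For events $E_i$, write $\langle E_i\rangle=\limsup_{c}\frac1c\sum_{i\le c}\Pr(E_i)$.

**Lemma 1.6.** Let $P$ be regular with $h>0$, and let $\epsilon>0$.

(a) There is $\eta>0$ such that $\langle T^{t_i}X\in M\rangle\le\epsilon$ whenever $M$ depends on finitely many past symbols and $P(M)\le\eta$.

(b) For all large $k$, $\ \langle\|\pi_{t_i}-\pi_{t_i}^k\|>\epsilon\rangle\le\epsilon$.

*Proof sketch.* Most phrases pass through a typical position, however they start. Distinctness of phrases forces the remainder to stop near a predictable probability level, and Lemma 1.5 applies.

The third step shows that the boundaries neglect no substantial part of the source.

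**Lemma 1.7.** Let $P$ be regular with $h>0$. For every $\delta\in(0,1)$ there is $\theta>0$ such that, for all large $c$, with probability at least $1-\delta$,
$$\sum_{i\le c}\pi_{t_i}(B)\ge\theta c\quad\text{for every event $B$ with }P(B)\ge\delta .$$

*Proof sketch.* By Lemma 1.6, any prescribed context occurs a bounded distance before the end of most phrases. Every nonempty prefix of a phrase is itself a phrase, so a positive fraction of phrases end in that context.

Appendix A contains the full proofs.

## 2 Applications of the Frozen LZ78 Transform

### 2.1 Relative Entropy and Classification

A test sequence from another source consists of words that are rare under $P$. To estimate their probabilities we need uniform control of the memory.

**Definition 2.1 (Hidden Gibbs source).** Let $X_t=\phi(\sigma_t)$, where $(\sigma_t)$ is stationary and ergodic on a finite set $\Sigma$. We call $X$ *hidden Gibbs* if there are constants $\kappa_\ell=o(\ell)$ such that, almost surely, for all $\ell$ and all $\omega\in\Sigma^\ell$,
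$$e^{-\kappa_\ell}\Pr(\sigma_1^\ell=\omega\mid\sigma_0)\le\Pr(\sigma_1^\ell=\omega\mid\sigma_{-\infty}^0)\le e^{\kappa_\ell}\Pr(\sigma_1^\ell=\omega\mid\sigma_0).$$
It is *nonperiodic* if it is not concentrated on the shifts of one periodic sequence.

Every irreducible finite hidden Markov source qualifies, with $\kappa_\ell=0$. Zero transition probabilities and periodic hidden chains are allowed. Symbolwise functions of ergodic sources with positive continuous next-symbol probabilities also qualify.

**Theorem 2.2.** Let $P$ be a nonperiodic hidden Gibbs source. Let $Y$ have any stationary ergodic law $Q$, with any dependence on $X$. For every $\gamma>0$, almost surely, as $n\to\infty$ and $m/\ln n\to\infty$,
$$\frac1m\ln\frac1{\hat q_n(Y^m)}\longrightarrow h(Q,P):=\lim_{\ell\to\infty}\frac1\ell\,\mathbb E\ln\frac1{P(Y^\ell)}\in(0,\infty].$$

The adaptive LZ78 loss on $Y^m$ tends to the entropy rate of $Q$. Subtracting it therefore gives a strongly consistent estimator of the relative entropy rate $D(Q\|P)$. The main step is a description of the whole tree.

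**Lemma 2.3.** Let $P$ be as in Theorem 2.2. For every $\epsilon>0$ there is $r$ such that, almost surely, for all large $n$:

(a) every node, with its last $r$ symbols deleted, has probability at least $n^{-1-\epsilon}$;

(b) every word of probability at least $n^{-1+\epsilon}$ is a node.

*Proof sketch.* Part (b) requires every hidden state to occur at $n^{1-o(1)}$ boundaries. A phrase ending in one state creates exit words at which a later phrase can end in a neighboring state. We propagate this along the state graph. The details are in Appendix B.

**Corollary 2.4.** Consider finitely many classes with distinct nonperiodic irreducible hidden Markov laws, each trained on $n$ symbols. If $m/\ln n\to\infty$, choosing the smallest frozen loss is almost surely correct for all large $n$.

*Proof.* With $\kappa_\ell=0$, inequality (B.1) gives $D(Q\|P)\ge(D(Q_b\|P_b)-C)/b$ for the marginals of any length $b$, with $C$ depending only on $P$. Distinct ergodic laws are mutually singular, so $D(Q_b\|P_b)\to\infty$. Hence $D(Q\|P)>0$, and Theorem 2.2 applies. ∎

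### 2.2 A Source That Defeats the Classifier

**Theorem 2.5.** There is a weak Bernoulli source on seven symbols, with $h>0$, such that for an independent copy $Y$ and every $\gamma>0$, almost surely,
$$\frac{K_n^{\rm ZM}\ln n}{n}\longrightarrow h,\qquad\text{but}\qquad\frac1n\ln\frac1{\hat q_n(Y^n)}=\Omega\!\left(\frac{\ln n}{(\ln\ln n)^3}\right).$$

By Theorem 2.2, a tree trained on uniform noise has limiting loss $\ln7$ on $Y$. The classifier therefore eventually prefers noise to the correct class. Since cross-parsing succeeds, the failure is not caused by a lack of training data.

The source controls the parser without knowing where training began. Its alphabet is $\{0,1,\#,\alpha,\beta,\mathtt a,\mathtt b\}$. For $k\ge1$, a *key of type $k$* is a word $z=\#y$, where $y$ consists of $2^k$ bits. Put $p=|z|$, and let $v_j$ be the first $j$ symbols of $(\mathtt b\mathtt a^k)^\infty$. With exponents denoting repetition, the *block* of $z$ is
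$$z^{14p^4}\,\alpha\,zz\,\beta\ \ zv_1\ zv_2\cdots zv_{p^3}.\tag{2.1}$$

**Lemma 2.6.** Suppose (2.1) follows any word that does not contain $z$ and does not end in $\alpha$. Then each displayed $zv_j$ is an LZ78 phrase.

Lists of prefixes and steering gadgets were used by Lagarde and Perifel [16] for individual sequences. Here one gadget must work for every earlier dictionary. Appendix C proves the lemma and the theorem.

### 2.3 Prediction with Resets

For a regular source, a small modification restores the entropy rate on long test sequences. Cut $Y^m$ into segments $w$ of length $\lceil\ln n\rceil$, the last possibly shorter, and put
$$\tilde q_n(Y^m)=\prod_w\tfrac12\big(\hat q_n(w)+A^{-|w|}\big).$$

**Corollary 2.7.** Let $P$ be regular with $h>0$, and let $Y$ be an independent copy of $X$. For every $\gamma>0$, $\ \frac1m\mathbb E\ln(1/\tilde q_n(Y^m))\to h$ whenever $m/\ln n\to\infty$.

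*Proof.* The loss per symbol on a full segment is bounded. By Theorem 1.4 and Lemma 1.2, it is at most $h+o(1)$ in probability. Stationarity gives the upper bound, and the source coding converse gives the lower bound. ∎

### 2.4 Discussion

Theorem 2.5 shows that Theorem 1.4 cannot extend to test length $n$, even with error $o(n)$. Two questions remain open. One is the largest test length at which the frozen loss per symbol tends to $h$ for every regular source. The other is whether bounding the next-symbol probabilities away from zero can replace the resets in Corollary 2.7.

## 3 Conclusion

Among ergodic sources of positive entropy, a frozen LZ78 tree gives log-likelihoods of logarithmic-length samples with bounded error exactly for the regular ones. It estimates relative entropy consistently for nonperiodic hidden Markov and hidden Gibbs training sources. It does not inherit every guarantee of Ziv–Merhav cross-parsing, because a stationary source can steer the phrase boundaries.

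## Appendix A. Proofs: Regular Sources

### A.1 Preliminaries

We recall the dichotomy of [14, 15]. Let $R_t$ be the largest event, up to null sets, on which $P$ is absolutely continuous with respect to some product measure across the cut after time $t$. Since the alphabet is finite, a product measure across one cut is dominated by a product measure across the next. Hence $R_0\subset R_1$, so $R_0$ is invariant and has probability zero or one.

If $P(R_0)=1$, then $\pi_0\ll\nu$ almost surely for one fixed measure $\nu$, and $\mathbb E\pi_0=P$ gives $\pi_0\ll P$. Otherwise the joint law of past and future is singular to the product of its marginals. If $\beta(g)<1$, restoring the $g$ omitted symbols shows that $P(R_0)>0$. Conversely, regularity gives $\beta(0)<1$.

For a regular source, the densities of $\pi_0^k$ form a closed $L^1(P)$-valued martingale, so $\|\pi_0^k-\pi_0\|\to0$ almost surely. In particular, the past events
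$$M_{k,\epsilon}=\Big\{\sup_{l\ge k}\|\pi_0^l-\pi_0^k\|>\epsilon\Big\}$$
satisfy $P(M_{k,\epsilon})\to0$ as $k\to\infty$.

Let $1/C_k$ be the least positive probability of a word of length $k$. For every such word $v$, both $P_v$ and $P(\,\cdot\mid X^k=v)$ are at most $C_kP$.

### A.2 Proof of Lemma 1.5

Fix $\ell$ and put $D_t(w)=\Pr(Y_1^\ell=w\mid Y_{\ell+1}^{\ell+t})$. Let $G$ be the event that $D_t(Y_1^\ell)\le1/2$ for all $t\ge0$. For $\zeta>0$, Doob's inequality gives
$$P(G^c)\le\Pr\{D_\infty(Y_1^\ell)>\zeta\}+\zeta\sum_w\Pr\{\sup_tD_t(w)>1/2\}\le\Pr\{D_\infty(Y_1^\ell)>\zeta\}+2\zeta .$$
By the ergodic theorem, $-\ell^{-1}\ln D_\infty(Y_1^\ell)\to h>0$. We can therefore choose $\ell$ with $P(G^c)\le\epsilon/2$.

We use a mass-transport argument to prove that, for every $u>0$ and every event $M$,
$$\mathbb E\big[\mathbf 1_G\cdot\#\{t\ge0:\ u<P(Y^t)\le2u,\ T^tY\in M\}\big]\le\ell\,P(M).\tag{A.1}$$
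By stationarity, the left side equals
$$\mathbb E\big[\mathbf 1_M\cdot\#\{t\ge0:\ T^{-t}Y\in G,\ u<P(Y_{1-t}^0)\le2u\}\big].$$
If $t$ is counted and $0\le t'\le t-\ell$, then $P(Y_{1-t'}^0)\ge2P(Y_{1-t}^0)>2u$. So at most $\ell$ indices are counted, which proves (A.1).

Part (a) follows by covering $[1/(dx),d/x]$ with a number of dyadic intervals that depends only on $d$.

For (b), let $\Omega=\{\Pr(G\mid Y^t)\ge1/2\text{ for all }t\}$. Doob's inequality gives $P(\Omega^c)\le\epsilon$. Taking $M$ to be the whole space in (A.1), at most $2\ell/u$ prefixes of members of $\Omega$ have probability in $(u,2u]$. Sum over dyadic values of $u$. ∎

### A.3 Proof of Lemma 1.6

Fix $\zeta>0$ and consider the first $c$ phrases. Put $b=\lfloor\ln c/(4\ln A)\rfloor$. Since phrases are distinct, only $O(\sqrt c)$ of them have length at most $2b$.

**A typical position inside most phrases.** Call time $t$ *poor* if $\|\pi_t-\pi_t^j\|>\zeta$. The probability $\rho_j$ of this event tends to zero with $j$. Almost surely, the number of poor times up to $t_c$ is $(\rho_j+o(1))c\ln c/h$.

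Choose $j$ with $4\rho_j\ln A/h<\zeta$. Averaging over depths in $[j,b]$ gives a deterministic depth $s=s(c)$ with the following property. Apart from an expected fraction $\zeta+o(1)$, phrase $i$ is unfinished at time $r_i=t_{i-1}+s$, and that time is not poor. Call such a phrase *sound*. Soundness is determined by the history $\mathcal F_{r_i}$ up to $r_i$.

Write a sound phrase as $z_iw_i$ with $|z_i|=s-j$. Let $W_i$ be the infinite continuation of $X$ from the first symbol of $w_i$. For every set $E$ determined by $\mathcal F_{r_i}$,
$$\Pr(W_i\in E\mid\mathcal F_{r_i})\le\zeta+C_jP(E).\tag{A.2}$$

**The level at which a phrase ends.** Count the phrases up to and including phrase $i$ that begin with $z_i$, and round up to a power of two, $x_i$. This number is known at time $r_i$.

The current tree leaves at most $Ax_i$ possible values for $w_i$. By (A.2), the event $P(w_i)<1/(dx_i)$ has conditional probability at most $\zeta+C_jA/d$.

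Take $\Omega$ and $C$ from Lemma 1.5(b), with $P(\Omega^c)\le\zeta/C_j$. Then $W_i\notin\Omega$ has conditional probability at most $2\zeta$. Phrases with the same $z_i=z$ and $x_i=x$ have distinct $w_i$. So at most $Cx/d$ of them satisfy both $W_i\in\Omega$ and $P(w_i)>d/x$. Summing over $x$ and $z$ gives at most $4Cc/d$ phrases.

Choose $d$ large. For large $c$, all but an expected fraction $5\zeta$ of the phrases are then sound and satisfy
$$|w_i|>b,\qquad 1/(dx_i)\le P(w_i)\le d/x_i .$$

**Conclusion.** Say that a word *forces* a past event $M$ if every past ending with that word lies in $M$. Suppose $P(M)$ is sufficiently small. By Lemma 1.5(a), the sequences having a prefix that forces $M$, with probability in the displayed range, have measure at most $\zeta/C_j$. By (A.2), all but an expected fraction $7\zeta$ of the phrases are sound, have $|w_i|>b$, and have a word $w_i$ that does not force $M$. Since $b\to\infty$, this proves (a).

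For (b), take $M=M_{k,\epsilon/2}$ with $k$ large. If $|w_i|\ge k$ and $w_i$ does not force $M$, then $\|P_{w_i}-\pi_{t_i}^k\|\le\epsilon/2$.

If two laws are at distance at most $\zeta$, their conditional laws after a stopping time are at expected distance at most $2\zeta$. Applying this to the exit from the current tree gives, for a sound phrase,
$$\mathbb E\big[\|\pi_{t_i}-P_{w_i}\|\,\big|\,\mathcal F_{r_i}\big]\le2\zeta.$$
The fraction in (b) is therefore at most $7\zeta+4\zeta/\epsilon$. Choose $\zeta$ accordingly. ∎

### A.4 Proof of Lemma 1.7

The space $L^1(P)$ is separable. Choose $\nu_1,\dots,\nu_J$ in the support of the law of $\pi_0$ so that their open $\delta/8$-balls contain $\pi_0$ with probability greater than $1-\delta/2$.

If $P(B)\ge\delta$, then $\pi_0(B)\ge\delta/2$ with probability at least $\delta/2$. Hence some $\nu_j$ has $\nu_j(B)\ge3\delta/8$. It suffices to prove the following for each $\nu=\nu_j$: with probability at least $1-\delta/J$, a fixed positive fraction of the indices $i\le c$ satisfy $\|\pi_{t_i}-\nu\|\le\delta/4$.

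Take $\eta$ from Lemma 1.6(a) with $\epsilon=\delta/(8J)$. By ergodicity there is $r$ such that, with probability greater than $1-\eta/2$, some $l\in[0,r]$ has $\|\pi_{-l}-\nu\|<\delta/8$. For all large $k$, the same holds for $\pi_{-l}^k$ with probability greater than $1-\eta$.

Apply Lemma 1.6(a) and Markov's inequality. For large $c$, with probability at least $1-\delta/(2J)$, at least $c/2$ phrases have a prefix, at most $r$ symbols shorter, whose last $k$ symbols $v$ satisfy $\|P_v-\nu\|<\delta/8$. Each such prefix is itself a phrase and serves at most $A^{r+1}$ phrases. Thus at least $c/(2A^{r+1})$ indices satisfy $\|\pi_{t_i}^k-\nu\|<\delta/8$.

The number $r$ does not depend on $k$. By Lemma 1.6(b), we may take $k$ so large that, with probability at least $1-\delta/(2J)$, at most $c/(4A^{r+1})$ indices have $\|\pi_{t_i}-\pi_{t_i}^k\|>\delta/8$. ∎

### A.5 Proof of Theorem 1.4

Condition on the tree and put $\Lambda_t=P(Y^t)/\hat q_n(Y^t)$. For bounded stopping times $\tau$ and $\tau'$, a change of measure gives
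$$\Pr\{\Lambda_\tau<1/d\}\le1/d,\qquad\Pr\{\Lambda_\tau>d,\ \tau\le\tau',\ \Lambda_{\tau'}\le d'\}\le d'/d.\tag{A.3}$$
So only upper bounds on $\Lambda$ need proof, and they pass to earlier stopping times. Recall that $\hat q_n(U_1\cdots U_K)=e_n^{-K}$ and $\ln e_n\sim\ln n$.

**Statements 2 and 3 are equivalent.** Assume 2, and choose $K$ with $K\ln e_n-m\ln A\to\infty$. With probability tending to one, $P(U_1\cdots U_K)<P(Y^m)$, so the first $K$ phrases cover $Y^m$. Now apply (A.3).

Conversely, take $m=\lceil(K+1)\ln n/h\rceil$. By (A.3) and the Shannon–McMillan–Breiman theorem, $Y^m$ covers the first $K$ phrases with probability tending to one. Apply (A.3) again.

**Statement 1 implies 2 for $K=1$.** Fix $\delta$. Take $\theta$ from Lemma 1.7, and $\Omega,C$ from Lemma 1.5(b) with $P(\Omega^c)\le\delta$.

Fix a large $c$. Let $B_i$ consist of the sequences in $\Omega$ whose exit word from the tree of the first $i$ phrases has probability at least $d/c$. These sets decrease with $i$, and $B_i$ is known at time $t_i$. If $X_{t_i+1}^\infty\in B_i$, then phrase $i+1$ belongs to a fixed set of at most $Cc/d$ words. Since phrases are distinct,
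$$\mathbb E\sum_{i\le c}\pi_{t_i}(B_c)\le\mathbb E\sum_{i\le c}\pi_{t_i}(B_i)\le Cc/d .$$
Lemma 1.7 gives $\Pr\{P(B_c)\ge\delta\}\le\delta+C/(\theta d)$. The chance that $Y$ exits this tree at a word of probability at least $d/c$ is therefore at most $3\delta+C/(\theta d)$.

Take $c=\lfloor nh/(2\ln n)\rfloor$. Then $c\le c_n\le3c$ with probability tending to one, so $e_nP(U_1)=O_P(1)$.

**Induction on $K$.** Suppose 2 holds for $V=U_1\cdots U_K$. Apply Lemma 1.5(a), conditionally on the tree, with $x=e_n^K$ and $M=M_{k,\epsilon}$. For a large fixed $k$ and all large $n$, with probability at least $1-\epsilon$,
$$P_V(E)\le\epsilon+C_kP(E)\quad\text{for all events }E.$$

For large $d$, the exit words with $P(u)>d/e_n$ have small expected $P$-measure, by the case $K=1$. Those with $P_V(u)>dP(u)$ have $P$-measure at most $1/d$. Hence $e_nP_V(U_{K+1})=O_P(1)$, which completes the induction.

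**Statement 2 implies 1.** By the case $K=1$ and Lemma 1.5(a), an event that is sufficiently unlikely for $(\mathcal Z_n,Y)$ is also unlikely for $(\mathcal Z_n,T^{|U_1|}Y)$, uniformly in large $n$. In particular $\ln(e_nP(U_2))=O_P(1)$. The case $K=2$ then gives
$$P(U_1U_2)=O_P(1)\,P(U_1)P(U_2).\tag{A.4}$$

Suppose the source is not regular. By A.1 there are events $M_n$ with $P(M_n)\to1$ whose measure under the product of past and future is $\eta_n\to0$. Letting the convergence be slow, we may take $M_n$ to depend on $k_n=o(\ln n)$ symbols on each side of the cut.

Let $\mathcal M_n$ consist of the pairs of exit words, both longer than $k_n$, whose junction lies in $M_n$. The transfer of unlikely events shows that $(U_1,U_2)\in\mathcal M_n$ with probability tending to one. By (A.4),
$$\liminf_n\ \mathbb E\sum_{(u,u')\in\mathcal M_n}P(u)P(u')>0.$$

On the other hand, the pasts whose section of $M_n$ has measure greater than $\sqrt{\eta_n}$ have probability at most $\sqrt{\eta_n}$. The past at the end of $U_1$ avoids them with probability tending to one. The displayed expectation therefore tends to zero, a contradiction. ∎

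## Appendix B. Proofs: Relative Entropy

### B.1 Preliminaries

Discard states of probability zero, put $S=|\Sigma|$, and take $\kappa_\ell$ nondecreasing. The graph of possible state transitions is strongly connected. Choose $p_0>0$ below every stationary state probability and below the probability of every edge given any past.

With $\kappa'_\ell=\kappa_\ell-\ln p_0$, we have
$$\Pr(X_1^\ell=w\mid\sigma_{-\infty}^0)\le e^{\kappa'_\ell}P(w).\tag{B.1}$$
Also, $P(w)\ge p_0^{|w|}$ whenever $P(w)>0$.

A nonperiodic ergodic source has no atoms. So there is a length $r_0$ at which two different output words are possible from every state. This gives $P(w)\le(1-p_0^{r_0})^{\lfloor|w|/r_0\rfloor}$. Thus words of probability at least $n^{-2}$ have length $O(\ln n)$, and at such lengths $e^{\kappa'_\ell}=n^{o(1)}$.

Below, Chernoff bounds are applied to adapted indicators, by comparison with binomial variables. Their failure probabilities are $\exp(-n^{\Omega(1)})$. Polynomially many such bounds therefore hold simultaneously, almost surely, for all large $n$.

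### B.2 Proof of Lemma 2.3

Assume $\epsilon<1$.

**Part (a).** The minimal words with $P(w)<n^{-1-\epsilon}$ form a prefix-free set and have length $O(\ln n)$. By (B.1), the probability that one of them begins $r$ of the first $n$ phrases is at most
$$\sum_w\big(n^{1+o(1)}P(w)\big)^r\le n^{1-\epsilon(r-1)+o(1)}.$$
This is summable for $r=\lceil3/\epsilon\rceil+1$. A node extending $w$ by $r-1$ symbols would supply $r$ such phrases, so (a) follows. In particular, phrases have length $O(\ln n)$ and $c_n=n^{1-o(1)}$.

**Every state occurs at many boundaries.** Fix $0<\delta<1/(10S)$. We show that every state $\sigma$ ends at least $n^{1-5S\delta}$ phrases.

Let $p_\tau(u,\sigma')$ be the probability, given $\sigma_0=\tau$, of emitting $u$ and finishing in state $\sigma'$. Call a phrase $u$ running from state $\tau$ to state $\sigma'$ *ordinary* if
$$p_\tau(u,\sigma')\ge n^{-1-\delta}\quad\text{and}\quad P(u)\le n^{-1+\delta}.$$
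Only $O(n^{1-\delta}\ln n)$ words violate the second condition. There are $O(n)$ exit words at each step, so the chance of a phrase of length $O(\ln n)$ violating the first is at most $n^{-\delta+o(1)}$. Hence at most $n^{1-\delta+o(1)}$ phrases are not ordinary.

Put $\Delta=\lceil n^{1-3\delta}\rceil$ and divide the phrases into consecutive windows of size $S^2\Delta$. Some complete window has at most $\Delta/2$ phrases that are not ordinary. In that window, some state $\tau$ starts at least $S\Delta$ phrases. Divide the first $S\Delta$ of these into $S$ consecutive stages of $\Delta$ phrases each.

At least $\Delta/(2S)$ ordinary phrases of stage 1 end in a common state $s_1$. Choose a path $s_1,\dots,s_j=\sigma$ in the state graph, with $j\le S$. There are polynomially many choices of window, $\tau$ and path. By a union bound we may treat them as fixed in the following estimates.

Put $L_l=\lceil n^{1-5l\delta}\rceil$, and let $V_1$ consist of the first $L_1$ of those ordinary phrases. Given $V_l$, call the words $u\phi(s_{l+1})$ with $u\in V_l$ *candidates*. Let $V_{l+1}$ consist of the first $L_{l+1}$ candidates created by phrases of stage $l+1$ that end in $s_{l+1}$. We check inductively that there are enough of them.

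Each candidate $u'$ satisfies
$$P(u')\le n^{-1+\delta},\qquad p_\tau(u',s_{l+1})\ge p_0^{\,l}n^{-1-\delta}.$$
Any phrase of the window creates a candidate with conditional probability at most $L_ln^{-1+\delta+o(1)}$. So fewer than $L_l/2$ candidates are created in the whole window, and at least $L_l/2$ remain exit words throughout stage $l+1$.

Each phrase of that stage therefore creates a candidate and ends in $s_{l+1}$ with conditional probability at least $L_ln^{-1-\delta-o(1)}$. The stage yields at least $L_ln^{-4\delta-o(1)}\ge L_{l+1}$ successes. This proves the claim.

**Part (b).** Take $5S\delta<\epsilon/2$. If $P(w)\ge n^{-1+\epsilon}$, then some state $\sigma$ emits $w$ with at least this probability. Each phrase starting in $\sigma$ is a prefix or an extension of $w$ with conditional probability at least $n^{-1+\epsilon-o(1)}$.

By the claim, at least $n^{\epsilon/3}>|w|$ complete phrases are prefixes or extensions of $w$. Since they are distinct, $w$ is a node. There are only $O(n\ln n)$ words $w$ to consider. ∎

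### B.3 Proof of Theorem 2.2

We first show that $-m^{-1}\ln P(Y^m)\to h(Q,P)$ almost surely, by the usual almost-subadditive argument; compare [17]. This is immediate if some word has positive $Q$-probability and zero $P$-probability.

Otherwise, $g=\liminf m^{-1}\ln P(Y^m)$ is finite. It is almost surely constant, because $P(Y_1^{m+1})\le P(Y_2^{m+1})$. Fix $\epsilon$ and $\ell_0$. By the ergodic stopping-time packing lemma [3], all but $\epsilon m$ positions are eventually covered by disjoint words $w$ with $|w|\ge\ell_0$ and $\ln P(w)\le(g+\epsilon)|w|$. Applying (B.1) to these words gives $\limsup m^{-1}\ln P(Y^m)\le g$. Bounded convergence identifies $g$ with $-h(Q,P)$.

Let $K$ be the number of complete test phrases in $Y^m$. All have length $O(\ln n)$, so Lemma 1.2 gives
$$\ln\frac1{\hat q_n(Y^m)}=(1+o(1))K\ln n+O(\ln n).\tag{B.2}$$

For the upper bound, Lemma 2.3(b) gives $P(U_i)<n^{-1+\epsilon}$. By (B.1),
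$$(1-\epsilon-o(1))K\ln n\le-\ln P(Y^m).$$

For the lower bound, fix $b$ and $L$, and put
$$\xi_t=\min\Big\{L,\ \frac{-\ln P(Y_{t+1}^{t+b})-\kappa'_b}{b}\Big\}.$$
Let $w$ be a segment of $Y$. Apply (B.1) to disjoint blocks of length $b$ inside $w$, and average over the $b$ offsets. This shows that $-\ln P(w)$ is at least the sum of $\xi_t$ over all blocks inside $w$.

Use this for every test phrase, including the incomplete one, with its last $r+1$ symbols deleted. Lemma 2.3(a) gives
$$(K+1)(1+\epsilon)\ln n\ge\sum_{t<m}\xi_t-O(K+1).$$
Apply the ergodic theorem, and then let $L\to\infty$, $b\to\infty$ and $\epsilon\to0$. The two bounds show that $K\ln n/m\to h(Q,P)$, and (B.2) completes the proof. ∎

## Appendix C. Proofs: The Counterexample

### C.1 Proof of Lemma 2.6

Initially no node contains $z$. So the phrase containing the first symbol of the block ends within the first copy of $z$.

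Each later phrase inside the run $z^{14p^4}$ starts at one of $p$ phases. A factor of length at least $p$ determines its phase, because it contains $\#$. Initially no factor of $z^\infty$ of length $2p$ is a node. It follows that the $j$th phrase at a given phase has length at most $2p+j$. After the first $p$ phrases at that phase, the lengths are consecutive integers.

If every phase started at most $3p^2$ complete phrases, the run would have length at most $p+(3p^3+1)4p^2<14p^5$. So some phase starts more than $3p^2$ of them. Their consecutive lengths send the following phrases to all phases in turn. Every phase therefore starts at least $2p$ complete phrases, and every factor of $z^\infty$ of length at most $2p$ becomes a node.

No node contains $\alpha z$, so the phrase containing $\alpha$ ends no later than the first copy of $z$ after it. The remainder of $zz$ is a node and ends with $z$. Since $z\beta$ is new, the next phrase ends exactly at $\beta$.

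Now $z$ is a node and $zv_1$ is new. Inductively, $zv_{j-1}$ is a node and $zv_j$ is new. ∎

### C.2 Proof of Theorem 2.5

**The source.** A block of type $k\ge1$ has length $\ell_k=\Theta(2^{6k})$. Add a block of type 0 consisting of the single symbol $0$. Draw blocks independently, with type 0 having probability $1/2$ and type $k\ge1$ having probability $\lambda_k\propto1/(k^2\ell_k)$. Choose the key bits uniformly.

The mean block length $\mu$ and the entropy $H$ of one block are finite. Let $P$ be the stationary version of the concatenation. It is a function of an irreducible, aperiodic, positive recurrent Markov chain, namely the current block and position. Hence it is weak Bernoulli. The blocks form a prefix code, so $h=H/\mu>0$.

**The frozen loss diverges.** Let $k$ be least with $2^k\ge5\log_2n$. Almost surely, for all large $n$:

- the initial partial blocks of $X$ and $Y$ have types smaller than $k$;
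- the key of each block of type $k$ in $X^n$ does not occur before that block;
- no key of a block of type $k$ in $Y^n$ occurs in $X^n$.

The last two statements each fail with probability $O(n^{-3})$.

Call $\mathtt b\mathtt a^k\mathtt b$ the *tag*. It occurs only inside the words $v_j$ of blocks of type $k$. By Lemma 2.6, every node containing the tag has the form $zv_j$ for a training key $z$. No such node occurs in $Y^n$. Every occurrence of the tag in $Y^n$ therefore contains the last symbol of a test phrase.

By the strong law and a Chernoff bound, $Y^n$ contains $\Omega(n\lambda_k)$ complete blocks of type $k$. Each has $\Omega(\ell_k/k)$ disjoint tags. So there are $K=\Omega(n/k^3)$ test phrases. By Lemma 1.2, the loss is at least $K\ln c_n-O(n)$. Since $k=O(\ln\ln n)$, the stated bound follows.

**Cross-parsing is consistent.** The set of factors of $X^n$ is closed under taking factors. Greedy cross-parsing therefore minimizes the number of pieces, and any partition into factors gives an upper bound on $K_n^{\rm ZM}$.

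Fix a small $\epsilon>0$. The *information* of a block is its negative log-probability. Call a block *small* if its information is at most $\epsilon\ln n$, and *large* otherwise.

A string of blocks with total information at most $(1-\epsilon)\ln n$ has $O(\ln n)$ blocks, and there are $O(n^{1-\epsilon}\ln n)$ such strings. Each has $\Omega(n/\ln n)$ independent chances to occur in training. Almost surely, for large $n$, all of them occur.

Group consecutive small test blocks greedily into such strings. Each group has information at least $(1-2\epsilon)\ln n$, unless it is ended by a large block or by the end of $Y^n$. The total information of the complete test blocks is $(h+o(1))n$.

It remains to partition the large blocks. Their keys have length $\Omega_\epsilon(\ln n)$. For a small constant $\theta=\theta(\epsilon)>0$, almost surely, for large $n$, the training data contain:

- every binary word of length at most $\theta\ln n$, inside keys of small blocks;
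- a complete block of every type up to $\theta\ln n$, since these types have probability at least $n^{-1/2}$.

A key thus splits into $O_\epsilon(p/\ln n)$ factors. A word $v_j$ of type at most $\theta\ln n$ is already a factor. For a larger type it splits into $O_\epsilon(1+j/\ln n)$ runs of $\mathtt a$ and single symbols.

The large blocks occupy $o(n)$ positions of $Y^n$, by the ergodic theorem. They therefore contribute $o(n/\ln n)$ pieces and interrupt $o(n/\ln n)$ groups. The initial partial block has a fixed finite length. Hence
$$\limsup_nK_n^{\rm ZM}\ln n/n\le h/(1-2\epsilon).$$

Finally, given $X^n$, describing each piece by its position and length is a prefix code for $Y^n$ of length $K_n^{\rm ZM}\ln n+o(n)$. Since $Y$ is independent of $X$, the almost sure source coding converse [3] gives $\liminf_nK_n^{\rm ZM}\ln n/n\ge h$. ∎
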